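# Dynamic Kernel Density Estimation by Poisson Counting: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimation (KDE) asks for the average of $f(x_i,q)$ over points $x_1,\dots,x_n\in\mathbb R^d$, where $f$ is a kernel and $q$ is a query. Liang, Song, Xu, Yin and Zhuo gave a KDE data structure that supports updates and adaptive queries. We give a short proof of their main theorem. We keep every point in ordinary hash tables and sample only when a query arrives. Outside a rare event, the answer is an exactly Poisson variable, rescaled to have the true density as its mean. One tail bound then gives accuracy. The same fact gives robustness, even against adaptive updates, because this distribution does not involve the hash functions. The proof needs no variance calculation, median, net or Lipschitz assumption, and it includes the analysis of the hash family.

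## 1 Introduction

Kernel density estimation is a basic primitive in statistics and machine learning. For a kernel $f$ and points $x_1,\dots,x_n$, the density at a query $q$ is
$$f^*(q):=\frac1n\sum_{i=1}^n f(x_i,q).$$
In high dimension, locality sensitive hashing (LSH) allows this average to be approximated without reading the whole dataset.

Liang, Song, Xu, Yin and Zhuo [LSX+22] showed that this remains possible when points are replaced over time and queries depend on earlier answers. They start from the static structure of [CKNS20], which hashes many independent subsamples of the data. They bound the bias and second moment of its estimator and take a median of means. For adaptive queries they take a second median over independent copies, apply a union bound over a net, and extend to the unit ball by Lipschitz continuity.

In this paper, we remove these steps by doing the sampling at query time. Each point is counted an independent Poisson number of times, with mean proportional to its kernel value. We therefore know the distribution of the answer exactly.

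**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, $\log$ has base $2$, and $\mathrm{Poi}(\lambda)$ is the Poisson distribution with mean $\lambda$. All asymptotics are for $n\to\infty$, and $n$ is taken sufficiently large. We write $\mu$ for the parameter called $f_{\mathsf{KDE}}$ in [LSX+22].

### 1.1 Related Work

**Efficient Kernel Density Estimation.** Charikar and Siminelakis [CS17] introduced KDE estimators that sample from the buckets of an LSH table [IM98]. See [BIW19, GW26] for later developments. The closest work to ours is Section 4 of Charikar, Kapralov, Nouri and Siminelakis [CKNS20], which underlies both [LSX+22] and the dynamic structure of [LMS25]. The weight levels, the kernel cost and the collision calculation behind our Lemma 3.1 come from [CKNS20]. The hash family is that of Andoni and Indyk [AI06].

**Adaptive Data Structure.** Robust KDE has been obtained through nets [LSX+22] and through differential privacy [CSW+23]. Our route combines two other known ideas.

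- Karp and Luby [KL83] estimate the size of a union by counting each element only in the first set that contains it. Karp, Luby and Madras [KLM89] amortize the membership tests in such estimators. Aumüller et al. [AHM+22] use related rejection methods to sample uniform near neighbors from LSH buckets.
- Andoni, Haris, Kelman and Onak [AHKO26] observe that an exactly uniform near neighbor sampler withstands adaptive queries, since its output distribution does not depend on the hash functions.

Our contribution is a weighted Poisson version of this sampling whose running time matches the kernel cost, and the short proof that results.

### 1.2 Problem Formulation

**Definition 1.1** (Dynamic KDE [LSX+22]). Fix a kernel $f:\mathbb R^d\times\mathbb R^d\to[0,1]$, an accuracy $\epsilon\in(0,1)$ and a density parameter $\mu\in(0,0.1]$. The operations are:

- **Initialize**$(x_1,\dots,x_n)$ preprocesses the dataset.
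- **Update**$(z,i)$ sets $x_i:=z$.
- **Query**$(q)$ receives a point with $f^*(q)\le\mu$ and returns an estimate $\widetilde d$.

A query *fails* if $f^*(q)\ge\mu/4$ and $|\widetilde d-f^*(q)|>\epsilon f^*(q)$. An *adaptive adversary* chooses each operation, subject to $f^*(q)\le\mu$, as a function of its own coins and all earlier answers.

The condition $f^*(q)\ge\mu/4$ is omitted from the statement of Theorem 1.2 in [LSX+22]. It is, however, a hypothesis of their correctness lemma (Lemma E.2) and of [CKNS20]. Without any lower bound on $f^*(q)$, that theorem would solve Orthogonal Vectors in almost linear time (Appendix E).

We follow the conventions of the proofs in [LSX+22]. The kernel is $f(x,q)=\varphi(\|x-q\|)$ with $\varphi$ nonincreasing, and its distance levels (Definition 2.1) are known. Real arithmetic, evaluating $\varphi$, and sampling a uniform, Gaussian or exponential variable take unit time. Space excludes the coordinates of the input points. Those proofs take $d=O(\log n)$, and we allow any $d=n^{o(1)}$.

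### 1.3 Our Result

**Theorem 1.2** (Main result). *Let $C\le\operatorname{cost}(f)$ be as in Definition 2.2. Let $\delta\in(0,1)$ satisfy $\log(1/\delta)\le\log^{O(1)}n$. There is a data structure for Definition 1.1 that uses space $O(nC)$ and has the following guarantees against an adaptive adversary, for operation sequences of any length.*

- ***Initialize** takes time $Cn^{1+o(1)}$.*
- ***Update** takes worst-case time $Cn^{o(1)}$.*
- *Each **Query** takes expected time $\epsilon^{-2}C\,(n/\mu)^{o(1)}$ and fails with probability at most $\delta$.*

Theorem 1.2 of [LSX+22] claims space $O(\epsilon^{-2}n\operatorname{cost}(f))$, update and query time
$$O\big(\epsilon^{-2}n^{o(1)}\operatorname{cost}(f)\,\mu^{-o(1)}\log(1/\mu)\log^3n\big),$$
and $n$ times this for initialization. All four bounds follow from ours. In addition, our updates may be adaptive, our queries need not lie in the unit ball, and the kernel need not be Lipschitz.

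Two auxiliary statements of [LSX+22] are bypassed, and we do not reprove them. Their Lemma 4.2 has a space bound with $1/\mu$ in place of $n$, which relies on discarding points. Their Lemma 5.5 gives simultaneous accuracy on the unit ball as a means of handling adaptive queries, which we handle directly.

### 1.4 Technical Overview

**Locality Sensitive Hashing.** A point has level $r$ if its kernel value is about $2^{-r}$. We hash all points once per level, using the same functions at different scales. At scale $r$, every point of level $r$ is very likely to appear in one of the query's buckets.

**Poisson Counting.** The query draws each entry of each bucket at scale $r$ a $\mathrm{Poi}(s2^{1-r})$ number of times, for a rate $s$. A point is counted only at its own level, and only in the first bucket containing it. One more coin flip lowers its rate to $sf(x_i,q)$. The total count is then $\mathrm{Poi}(snf^*(q))$.

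**Dynamic Update.** The buckets depend only on the hash functions and the current dataset. An update is a deletion followed by an insertion.

**Robustness.** As long as no point is missed, the answers can be simulated without knowing the hash functions. An adaptive adversary therefore does no better than an oblivious one.

**Roadmap.** Section 2 gives definitions and tools, and Section 3 states the collision estimate. Section 4 describes the data structure. Section 5 treats adaptivity and derives Theorem 1.2, and Section 6 concludes. The lemmas are proved in the appendix, in the same order.

## 2 Preliminary

We first group the points by their kernel values.

**Definition 2.1** (Geometric weight levels [CKNS20]). Let $R:=\lceil\log(1/\mu)\rceil$. The *distance levels* are
$$z_r:=\sup\{z:\varphi(z)>2^{-r}\},\qquad r\in[R].$$
They are assumed positive and finite, so that the kernel cost below is defined. We put $z_{R+1}:=\infty$ and $x/\infty:=0$.

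Given $q$, let $w_i:=f(x_i,q)$. The *level* $r_i$ of $x_i$ is the least $r\in[R]$ with $w_i>2^{-r}$, or $R+1$ if there is none.

Directly from the definition,
$$w_i\le2^{1-r_i},\qquad 2^{-r_i}\le w_i+\mu,\qquad z_{r_i-1}\le\|x_i-q\|\le z_{r_i},\tag{1}$$
where $z_0:=0$.

**Definition 2.2** (Kernel cost). For $1\le r<j\le R+1$, let $c_{j,r}:=\min\{z_{j-1}/z_r,\ \log^{1/7}n\}$. Define
$$C:=\max_{1\le r<j\le R+1}2^{(j-r)/c_{j,r}^2}.$$

The quantity $\operatorname{cost}(f)$ of [LSX+22, Definition 2.7] is the same maximum with exponent $\lceil(j-r)/(c_{j,r}(1-o(1)))\rceil$. The version of [CKNS20], restated in [LMS25, Definition 2.6], has $c_{j,r}^2$ in place of $c_{j,r}$. Since $c_{j,r}\ge1$, we have $C\le\operatorname{cost}(f)$ for both versions.

If $C>n$, a linear scan proves Theorem 1.2. We therefore assume $C\le n$. Taking $(j,r)=(R+1,1)$ then shows that $R\le\log^{9/7}n$.

Next, we recall three textbook properties of Poisson variables.

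**Fact 2.3.**

1. If each of $\mathrm{Poi}(\lambda)$ items independently receives type $j$ with probability $\theta_j$, the counts of the types are independent $\mathrm{Poi}(\lambda\theta_j)$ variables.
2. A sum of independent Poisson variables is Poisson.
3. If $Y\sim\mathrm{Poi}(\lambda)$ and $0<\epsilon<1$, then $\Pr[|Y-\lambda|>\epsilon\lambda]\le2e^{-\epsilon^2\lambda/3}$.

Our last tool is the hash family. Both [CKNS20] and [LSX+22] quote it from [AI06]. Appendix A gives a complete proof.

**Lemma 2.4** (Euclidean LSH [AI06]). *There are $a=\Theta(\log^{1/3}n)$, a nonnegative $\eta=o(1)$, and a random function $h$ on $\mathbb R^d$ such that:*

1. *if $\|x-y\|\le1$, then $\Pr[h(x)=h(y)]\ge e^{-a}$;*
2. *if $\|x-y\|\ge c$ and $1\le c\le\log^{1/7}n$, then $\Pr[h(x)=h(y)]\le e^{-(1-\eta)ac^2}$.*

*Sampling, storing and evaluating $h$ cost $n^{o(1)}$, and each value occupies $O(\log n)$ words.*

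## 3 Technical Claims

One hash function serves all levels. Let $H$ be the concatenation of $k$ independent copies of $h$, where
$$k:=\max\{0,\lfloor(\ln C)/a\rfloor-1\},\qquad p:=e^{-ka}.$$
For $k=0$ the function $H$ is constant. This choice gives
$$1/C\le p\le e^{2a}/C,\qquad\text{and}\qquad 1/p\le Ce^{-a}\ \text{ if }k\ge1.\tag{2}$$
The spare factor $e^{-a}$ will absorb the logarithms in the space bound.

**Lemma 3.1** (Collision estimate). *Fix $q$ and a point $x_i$. For $r\in[R+1]$, let $\pi_r:=\Pr[H(x_i/z_r)=H(q/z_r)]$. Then*
$$\pi_{r_i}\ge p\qquad\text{and}\qquad 2^{-r}\pi_r\le G\,2^{-r_i}\quad\text{for all }r\in[R+1],$$
*where $G:=2^{\eta R}\exp(2a\log^{2/7}n)=(n/\mu)^{o(1)}$.*

## 4 Our Data Structures

The number of hash functions and the sampling rate are
$$L:=\Big\lceil\frac1p\ln\frac{2n^2}{\mu\delta}\Big\rceil,\qquad s:=\frac{12\ln(4/\delta)}{\epsilon^2n\mu}.$$
Note that $L\le p^{-1}\log^{O(1)}n\le Cn^{o(1)}$.

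### 4.1 LSH Data Structure

Draw independent copies $H_1,\dots,H_L$ of $H$. For each $(r,\ell)\in[R+1]\times[L]$, keep the $n$ pairs $(H_\ell(x_i/z_r),i)$ in lexicographic order, in a balanced search tree with subtree sizes. The *buckets* of a query $q$ are
$$B_{r,\ell}:=\{i\in[n]:H_\ell(x_i/z_r)=H_\ell(q/z_r)\}.$$
Each bucket is an interval of its tree. So in time $n^{o(1)}$ we can find its size, draw a uniform member, or test whether it contains a given index. If $k=0$, every bucket is $[n]$ and we store no trees.

### 4.2 Initialize and Update Parts of Data Structure

**Initialize** draws the hash functions and inserts every point into every tree. **Update**$(z,i)$ deletes the pairs of index $i$, sets $x_i:=z$, and inserts the new pairs.

**Lemma 4.1** (Space, initialization and update). *The structure uses space $O(nC)$. Initialization takes time $Cn^{1+o(1)}$, and an update takes time $Cn^{o(1)}$.*

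### 4.3 Query Part of Data Structure

Every query uses fresh randomness.

> **Algorithm 1: Query$(q)$**
>
> 1. Set $Y:=0$.
> 2. For each $(r,\ell)\in[R+1]\times[L]$, repeat the following $\mathrm{Poi}(s2^{1-r}|B_{r,\ell}|)$ times.
>    - (a) Draw $i$ uniformly from $B_{r,\ell}$ and compute $w_i$ and $r_i$. Discard the draw if $r_i\ne r$.
>    - (b) Test whether $i\in B_{r,\ell'}$ for $\ell'=\ell-1,\ell-2,\dots,1$, in this order. At the first success, stop and discard the draw.
>    - (c) If the draw was not discarded, add $1$ to $Y$ with probability $2^{r-1}w_i$.
> 3. Return $\widetilde d:=Y/(sn)$.

The probability in step (c) is at most $1$ by (1). Call the query *covered* if every $i\in[n]$ belongs to $B_{r_i,\ell}$ for some $\ell$. Define its *load* as
$$M:=\sum_{r,\ell}2^{-r}|B_{r,\ell}|+L\sum_i2^{-r_i}.$$
We always have $M\le2nL$. The next lemma concerns only the coins of the query.

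**Lemma 4.2** (Distribution and running time). *Fix the hash functions, the dataset and $q$. Algorithm 1 takes expected time $n^{o(1)}(L+sM)$. If the query is covered, then $Y\sim\mathrm{Poi}(snf^*(q))$.*

The following lemma concerns only the hash functions.

**Lemma 4.3** (Coverage and load). *Fix the dataset and a query with $f^*(q)\le\mu$. Over the choice of $H_1,\dots,H_L$,*
$$\Pr[\text{the query is not covered}]\le\frac{\mu\delta}{2n},\qquad \mathbb E[M]\le2(R+2)GLn\mu.$$

## 5 Robustness to Adversary

The Poisson distribution in Lemma 4.2 does not depend on the hash functions. This lets us apply Lemma 4.3 to adaptively chosen inputs.

**Lemma 5.1** (Adaptive operations). *Suppose that the starting dataset and the adversary's starting state are independent of $H_1,\dots,H_L$. Let the adversary make at most $n$ queries and any number of updates. Then each query fails with probability at most $\delta$ and takes expected time $\epsilon^{-2}C(n/\mu)^{o(1)}$.*

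Standard global rebuilding [Ove83] removes the limit on the number of queries.

*Proof of Theorem 1.2.* Divide the queries into epochs of $n$. During an epoch, one copy of the structure answers the queries while we fill a second copy that has fresh hash functions. At the $j$-th query of the epoch, we insert the current $x_j$ into the second copy. An update is applied to every copy that holds its index.

When the epoch ends, the second copy takes over and the memory of the first is reused. The new copy has not influenced any answer, so Lemma 5.1 applies to it. Rebuilding doubles the space and adds $Cn^{o(1)}$ time per operation. Lemma 4.1 gives the remaining bounds. ∎

## 6 Conclusion

Sampling at query time makes the KDE estimate a rescaled Poisson variable whose distribution does not depend on the hash functions. This one fact replaces both the variance analysis and the net argument of [LSX+22], and it also covers adaptive updates. The method stores every point. We leave open whether the same robustness is possible within the smaller space that [CKNS20] achieves when $1/\mu\ll n$.

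## References

- **[AHKO26]** A. Andoni, T. Haris, E. Kelman and K. Onak. Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272, 2026.
- **[AHM+22]** M. Aumüller, S. Har-Peled, S. Mahabadi, R. Pagh and F. Silvestri. Sampling a near neighbor in high dimensions: who is the fairest of them all? *ACM Transactions on Database Systems*, 2022. arXiv:2101.10905.
- **[AI06]** A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.
- **[BIW19]** A. Backurs, P. Indyk and T. Wagner. Space and time efficient kernel density estimation in high dimensions. *NeurIPS*, 2019.
- **[CKNS20]** M. Charikar, M. Kapralov, N. Nouri and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020. arXiv:2011.06997.
- **[CS17]** M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.
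- **[CS19]** M. Charikar and P. Siminelakis. Multi-resolution hashing for fast pairwise summations. *FOCS*, 2019.
- **[CSW+23]** Y. Cherapanamjeri, S. Silwal, D. P. Woodruff, F. Zhang, Q. Zhang and S. Zhou. Robust algorithms on adaptive inputs from bounded adversaries. *ICLR*, 2023. arXiv:2304.07413.
- **[GW26]** B. Gorodissky and T. Wagner. Locality sensitive hashing for $p$-exponential kernels with applications to density estimation. arXiv:2610.05174, 2026.
- **[IM98]** P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
- **[KL83]** R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 1983.
- **[KLM89]** R. M. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10(3), 1989.
- **[LMS25]** S. Laenen, P. Macgregor and H. Sun. Dynamic similarity graph construction with kernel density estimation. *ICML*, 2025. arXiv:2507.01696.
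- **[LSX+22]** J. Liang, Z. Song, Z. Xu, J. Yin and D. Zhuo. Dynamic maintenance of kernel density estimation data structure: from practice to theory. arXiv:2208.03915, 2022.
- **[Ove83]** M. H. Overmars. *The Design of Dynamic Data Structures*. LNCS 156, Springer, 1983.

# Appendix

**Roadmap.** Appendices A to D prove the lemmas of Sections 2 to 5. A reader willing to quote [AI06], as the earlier proofs do, needs only B, C and D. Appendix E explains the lower bound on the density and is not used in the proof.

## A Preliminary

*Proof of Lemma 2.4.* We use the ball carving construction of [AI06].

**Part 1: the function.** Let $t:=\lceil\log^{2/3}n\rceil$ and $\gamma:=t^{-1/2}$. Let $A$ be a $t\times d$ matrix of independent centered Gaussians of variance $4\gamma/t$.

In each of $t^t$ independent rounds, choose $v$ uniformly in $[0,2]^t$ and place open unit balls at the points of $v+2\mathbb Z^t$. The balls of one round are disjoint. Let $h(x)$ be the center of the first ball that contains $Ax$, or $Ax$ itself if there is none. Coordinatewise rounding finds the only candidate ball in each round, so all costs are $O(dt+t^{t+1})=n^{o(1)}$.

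**Part 2: reduction to a volume.** Let $x\ne y$ and $\sigma:=\|Ax-Ay\|/2$. Then
$$\sigma^2=\gamma\|x-y\|^2Z/t,\qquad Z\sim\chi^2_t,$$
and $\sigma>0$ almost surely. Fix $A$. Let $V_t$ be the volume of the unit ball in $\mathbb R^t$. The unit balls around $Ax$ and $Ay$ intersect in a lens, whose volume we write as $\lambda V_t$.

One round covers a given point with probability $\beta:=V_t/2^t$. We have $\beta\ge t^{-t/2}$, since a cube of side $2/\sqrt t$ is inscribed in the unit ball. Hence, with probability at least $1/2$, some round covers $Ax$ or $Ay$.

A collision occurs exactly when the first such round puts both points in one ball. A round does this with probability $\lambda\beta$, and it covers at least one of the points with probability between $\beta$ and $2\beta$. Therefore
$$\lambda/4\le\Pr[h(x)=h(y)\mid A]\le\lambda.$$

**Part 3: the volume.** If $\sigma\ge1$, then $\lambda=0$. Otherwise the lens lies in the ball of radius $\sqrt{1-\sigma^2}$ around the midpoint of $Ax$ and $Ay$. By convexity, it contains two cones of height $1-\sigma$ on opposite sides of a $(t-1)$-dimensional ball of that radius. Using $V_t\le2V_{t-1}$, we get
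$$\frac{1-\sigma}{t}(1-\sigma^2)^{t/2}\le\lambda\le(1-\sigma^2)^{t/2}\le e^{-t\sigma^2/2}.$$

**Putting it together.** Suppose $\|x-y\|\le1$. By the central limit theorem, $Z\le t$ with probability at least $1/3$. In that case $\sigma^2\le\gamma\le1/4$. Thus
$$\Pr[h(x)=h(y)]\ge\frac{(1-\gamma)^{t/2}}{24t}=:e^{-a},\qquad a=(1+o(1))\frac{\sqrt t}{2}.$$

Suppose instead that $\|x-y\|\ge c$. Then
$$\Pr[h(x)=h(y)]\le\mathbb E\big[e^{-\gamma c^2Z/2}\big]=(1+\gamma c^2)^{-t/2}=e^{-(1-o(1))ac^2},$$
where the second step is the Laplace transform of $\chi_t^2$. The last step holds uniformly in $c$ because $\gamma c^2\le\log^{-1/21}n$. ∎

## B Technical Claims

*Proof of Lemma 3.1.* Write $j:=r_i$. By (1), $\|x_i/z_j-q/z_j\|\le1$, so Lemma 2.4 gives $\pi_j\ge p$.

The second inequality is trivial for $r\ge j$. For $r<j$, let $c:=c_{j,r}$. By (1), $\|x_i-q\|/z_r\ge c$. Hence
$$\pi_r\le p^{(1-\eta)c^2}\le e^{2ac^2}C^{-(1-\eta)c^2}\le e^{2ac^2}2^{-(1-\eta)(j-r)}\le G\,2^{r-j},$$
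where the first step uses Lemma 2.4, the second uses (2), the third uses Definition 2.2, and the last uses $c^2\le\log^{2/7}n$ and $j-r\le R$.

Finally, $2^R\le2/\mu$ and $a\log^{2/7}n=O(\log^{13/21}n)$, so $G=(n/\mu)^{o(1)}$. ∎

## C Our Data Structures

### C.1 Initialize and update parts of data structure

*Proof of Lemma 4.1.* There are $(R+1)L\le Cn^{o(1)}$ trees, and each insertion or deletion costs $n^{o(1)}$. This gives both time bounds.

The hash functions and the workspace of a query occupy $Cn^{o(1)}$ words. Trees are stored only if $k\ge1$. Since $k\le\log n$, they occupy
$$np^{-1}\log^{O(1)}n\le nCe^{-a}\log^{O(1)}n=O(nC)$$
words, where the first step uses (2) and the second uses $a=\Theta(\log^{1/3}n)$. ∎

### C.2 Query part of data structure

*Proof of Lemma 4.2.* By Fact 2.3, each $i\in B_{r,\ell}$ is drawn from that bucket $\mathrm{Poi}(s2^{1-r})$ times, independently over all triples $(r,\ell,i)$. For a given $i$, let $\ell_1<\dots<\ell_m$ be the indices $\ell$ with $i\in B_{r_i,\ell}$.

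**Part 1: distribution.** If the query is covered, then $m\ge1$. The draws of $i$ that reach step (c) are exactly those from $B_{r_i,\ell_1}$. So $i$ contributes a Poisson variable with mean
$$s2^{1-r_i}\cdot2^{r_i-1}w_i=sw_i.$$
These contributions are independent, and their sum is $\mathrm{Poi}(snf^*(q))$.

**Part 2: time.** The expected number of draws is $2s\sum_{r,\ell}2^{-r}|B_{r,\ell}|$. A draw of $i$ from $B_{r_i,\ell_j}$ makes at most $\ell_j-\ell_{j-1}$ tests in step (b), where $\ell_0:=0$. These gaps sum to at most $L$, so $i$ causes at most $s2^{1-r_i}L$ tests in expectation.

Draws and tests therefore number at most $2sM$ in expectation, and each costs $n^{o(1)}$. Locating the buckets costs $Ln^{o(1)}$. A Poisson variable with value $N$ is generated in time $O(1+N)$ by adding exponential variables. ∎

*Proof of Lemma 4.3.* By Lemma 3.1 and a union bound over $i$, the query is uncovered with probability at most $n(1-p)^L\le\mu\delta/(2n)$. For the load,
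$$\mathbb E[M]\le\big((R+1)G+1\big)L\sum_i2^{-r_i}\le(R+2)GL\sum_i(w_i+\mu)\le2(R+2)GLn\mu,$$
where the first step applies Lemma 3.1 to each triple $(r,\ell,i)$, the second uses (1) and $G\ge1$, and the last uses $f^*(q)\le\mu$. ∎

## D Adversary

*Proof of Lemma 5.1.* Consider an *ideal run*, in which each query $q$ is answered by a fresh $\mathrm{Poi}(snf^*(q))$ variable divided by $sn$. The datasets and queries of this run are independent of the hash functions. Let $\mathcal B$ be the event that one of its queries is not covered. Lemma 4.3 and a union bound give $\Pr[\mathcal B]\le\mu\delta/2$.

Now generate the real run with the same hash functions and the same adversary coins. Copy the ideal answers until the first uncovered query. From that query on, use Algorithm 1. This produces the correct distribution. Indeed, by Lemma 4.2, the real and ideal answers to a covered query have the same law given the hash functions and the past. Outside $\mathcal B$, the two runs have the same operations and answers.

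Fix $j$ and consider the $j$-th query. If $f^*(q)\ge\mu/4$, then $snf^*(q)\ge3\epsilon^{-2}\ln(4/\delta)$. By Fact 2.3, the ideal query fails with probability at most $\delta/2$. The real query therefore fails with probability at most $\delta/2+\Pr[\mathcal B]\le\delta$.

Its load satisfies
$$\mathbb E[M_{\rm real}]\le\mathbb E[M_{\rm ideal}]+2nL\Pr[\mathcal B]\le\big(2(R+2)G+1\big)Ln\mu,$$
where the first step uses $M\le2nL$ and the second uses Lemma 4.3. Since $sn\mu=12\epsilon^{-2}\ln(4/\delta)$, Lemma 4.2 bounds the expected time by
$$n^{o(1)}\big(L+s\,\mathbb E[M_{\rm real}]\big)\le\epsilon^{-2}C\,(n/\mu)^{o(1)}.\qquad∎$$

## E The Lower Bound on the Density

Hardness of KDE at very small densities is known [CS19]. We recall a standard reduction to explain the condition $f^*(q)\ge\mu/4$ in Definition 1.1.

Take $f(x,q)=e^{-\|x-q\|^2}$ and $\mu=0.1$. Then $R=4$ and $\operatorname{cost}(f)=O(1)$. Let $U,V\subseteq\{0,1\}^m$ have size $n$, with $m=O(\log n)$. For $u\in U$ and $v\in V$, define
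$$x_u:=\sqrt{\ln n}\,\big(u,\sqrt{m-\|u\|^2},0\big),\qquad q_v:=\sqrt{\ln n}\,\big(-v,0,\sqrt{m-\|v\|^2}\big).$$
Then $f(x_u,q_v)=n^{-2m-2\langle u,v\rangle}$, so every $q_v$ satisfies $f^*(q_v)\le\mu$. The quantity $n^{2m+1}f^*(q_v)$ is at least $1$ if $v$ is orthogonal to some $u\in U$, and at most $1/n$ otherwise.

Suppose the bounds of [LSX+22] gave relative error under the sole assumption $f^*(q)\le\mu$. Querying every $q_v$, with $O(\log n)$ independent repetitions, would then detect an orthogonal pair in time $n^{1+o(1)}$. The Orthogonal Vectors conjecture rules this out.
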